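# Self-Consuming Generative Models with Co-Evolving Preferences Almost Always Lock In

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generative model is retrained on its own curated outputs, and its users drift toward what it shows them, every instance supports an equilibrium. Wei, Xie, Zhu and Zhang proved that an isolated instance with a large head start wins. We ask whether there must be a winner at all, and which instances can win, when the initial model is an arbitrary probability measure. With unlimited choice sets, we prove that model and preference converge to one point at rate $\sqrt{\log t/t}$, except for a set of initial preferences of Hausdorff dimension at most $d-1$, where $d$ is the feature dimension. This is sharp for $d\ge3$: on a whole hyperplane section, diversity can vanish while the preference wanders forever. If users adapt to sampled outputs, lock-in is almost sure for every choice set size and every initial state. Finally, in the deterministic unlimited-choice setting, a region's chance of winning is bounded in terms of the *square* of its initial mass. This gives a sharp threshold, local dimension $(d-1)/2$, for an instance to attract a positive fraction of initial preferences.

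## 1 Introduction

Generative models now supply part of their own training data, and people decide which outputs are kept. Under a fixed reward, this curation drives the model toward the reward maximizers [2, 3]. Wei, Xie, Zhu and Zhang [1] let the reward move too, with the preference vector following the mean feature of the model. Without reference data, every instance then supports a singleton equilibrium. They prove local convergence to these equilibria and call it winner lock-in.

However, local attraction depends on the winner being **isolated**. This is also true of the extension to continuous spaces in [1], whose hypothesis holds only at isolated points (Appx. A). In an embedding space, the equilibria form a continuum. A collapsed model can give way to a slightly better neighbor, the preference can follow, and this can repeat. Loss of diversity therefore need not mean that tastes settle.

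This paper studies whether they settle and where. The main observation is that diversity causes instability. A round in which the model has feature variance $V$ expands volumes of trajectories by about $e^{\tau V}$, where $\tau$ is the sharpness of curation. Only polynomially much volume is available after $T$ rounds. A typical trajectory therefore accumulates $O(\log T)$ total variance, which is too little to keep the preference moving. The argument needs no regularity of the initial model.

**Table 1: Convergence results for purely synthetic curated retraining.**

| Work | Preference | Initial state | Conclusion |
|---|---|---|---|
| [2, 3] | Fixed | Positive mass on the reward maximizers | Concentration on the maximizers |
| [1] | Co-evolving | Near an isolated singleton | Lock-in to that singleton |
| **This work** | Co-evolving, deterministic, unlimited choice | Every model, almost every preference | Lock-in, sharp exceptional dimension, bound on who wins |
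| **This work** | Co-evolving, sampled, any choice set size | Every state | Almost sure lock-in |

Table 1 compares these results with earlier ones, and Appx. A covers further related work. The contributions are:

- We prove generic lock-in and a sharp bound on cumulative diversity, and we construct trajectories that collapse without converging (Sec. 3.2).
- We show that the randomness of individual exposure removes all exceptional initial states (Sec. 3.3).
- We bound the distribution of the winner and find the threshold for attraction (Sec. 4).

## 2 Problem Formulation

We use the model of [1] with no reference data ($\eta=1$). The dynamics see an instance only through its unit-norm feature vector. We therefore identify instances with points of the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$, and let $p_0$ be **any** Borel probability measure on $\mathbb S$. Preferences lie in the closed unit ball $\mathcal W$. We write $B(u,r)$ for a closed Euclidean ball.

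**Curation and retraining.** Fix $\tau>0$ and a choice set size $K\in\{2,3,\dots,\infty\}$. The reward of $x$ is $\langle w,x\rangle$, and

$$
p_{t+1}=p_tH^K_{p_t,w_t},\qquad H^K_{p,w}(x)=\mathbb E_{x_1,\dots,x_{K-1}\sim p}\left[\frac{Ke^{\tau\langle w,x\rangle}}{e^{\tau\langle w,x\rangle}+\sum_ie^{\tau\langle w,x_i\rangle}}\right],\tag{1}
$$

where the $x_i$ are independent. For $K=\infty$, the default in the experiments of [1], $H^\infty_{p,w}(x)=e^{\tau\langle w,x\rangle}/\int e^{\tau\langle w,\cdot\rangle}dp$.

**Preference drift.** Let $m_t=\int x\,dp_t$ and $\beta\in(0,1]$. Then

$$
w_t=(1-\beta)w_{t-1}+\beta y_t.\tag{2}
$$

Under *mean exposure*, $y_t=m_t$. This is the main model of [1], whose projection onto $\mathcal W$ is never active. Under *sampled exposure*, proposed in [1, Appx. F.2], $y_t=X_t$ is a fresh sample from $p_t$.

**Diversity and misalignment.** The feature variance of the model is $V_t=1-\|m_t\|^2$. Its misalignment with the user is $\ell_t=1-\langle w_t,m_t\rangle$. Put

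$$
Y_T=\sum_{t=1}^{T-1}V_t,\qquad L_T=\sum_{t=0}^{T-1}\ell_t,\qquad \bar w_T=\frac1T\sum_{t=0}^{T-1}w_t,\qquad f_t=\frac{dp_t}{dp_0},\qquad h_t=\sqrt{\frac{\log(3t)}t}.
$$

Positive constants $c,C$ depend only on $d,K,\tau,\beta$ and any subscripts. They never depend on $p_0$ or $w_0$.

**Definition 2.1 (Lock-in).** A trajectory *locks in*, with *winner* $w_\infty\in\operatorname{supp}p_0$, if

$$
\|w_t-w_\infty\|^2+\int\|x-w_\infty\|^2\,dp_t=O(h_t^2).
$$

**Objective.** We want to know which initial states lock in, how much diversity they produce on the way, and how $p_0$ constrains the winner.

## 3 Long-Term Behavior from Arbitrary Initial States

We first reduce lock-in to a bound on $L_T$, and then prove that bound for each type of exposure.

### 3.1 Curation and cumulative misalignment

**Lemma 3.1 (Curation estimates).** Let $\kappa=\tau(1-1/K)$ and $\ell=\int(1-\langle w,x\rangle)\,dp$. Then $H^K_{p,w}(x)=e^{g(\langle w,x\rangle)}$, where for $r\in[-1,1]$:

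1. **Monotonicity.** $|g(r)|\le2\tau$ and $g'(r)\ge c$.
2. **Suppression.** $g(r)\le e^{2\tau}\ell-\kappa(1-r)$.
3. **Local linearity.** $|g'(r)-\kappa|\le C(1-r+\ell)$.

Consequently, under either exposure, for all $T\ge1$ and $r>0$,

$$
L_T\le\frac2\beta+\sum_{t=1}^{T-1}\big(1-\langle y_t,m_t\rangle\big),\tag{3}
$$

$$
p_T\big(\|x-\bar w_T\|>r\big)\le\exp\big(e^{2\tau}L_T-\kappa Tr^2/2\big).\tag{4}
$$

**Proposition 3.2 (Criterion for lock-in).** If $L_T=O(\log T)$, then $Y_T=O(\log T)$ and the trajectory locks in. Under sampled exposure this implication holds almost surely. Under mean exposure the constant in Definition 2.1 is at most $C_M$ on

$$
G_M:=\{w_0\in\mathcal W:\ L_T\le M\log(3T)\text{ for all }T\ge1\}.
$$

The proofs are in Appx. B.1 and B.2. By (4), the model concentrates near the average of all past preferences. That average then moves by $O(h_t/t)$ per round, which is summable.

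### 3.2 Retraining under mean exposure

Let $K=\infty$, $\theta_t=\tau t\bar w_t$ and $A(\theta)=\log\int e^{\langle\theta,x\rangle}dp_0$. Then $f_t(x)=e^{\langle\theta_t,x\rangle-A(\theta_t)}$, and the dynamics become

$$
\theta_0=0,\qquad\theta_{t+1}=\theta_t+\tau w_t,\qquad w_{t+1}=(1-\beta)w_t+\beta\nabla A(\theta_{t+1}).\tag{5}
$$

This recursion defines a smooth map $\Theta_T:w_0\mapsto\theta_T$ on all of $\mathbb R^d$.

**Lemma 3.3 (Diversity expands volume).** The distance $\|\Theta_t(w)-\Theta_t(w')\|$ is nondecreasing in $t$. For $T\ge1$, the map $\Theta_T$ is a diffeomorphism of $\mathbb R^d$ with $1/\tau$-Lipschitz inverse. Its Jacobian determinant $J_T$ satisfies

$$
\log J_T\ge cY_T-C,\qquad \log J_T\ge\tau Y_T-C\sum_{t<T}V_t^2-C.\tag{6}
$$

The proof is in Appx. B.3. Since $\|\theta_T\|\le\tau T$ for $w_0\in\mathcal W$, few initial preferences can have a large Jacobian.

> **Theorem 3.4 (Generic lock-in).** Consider mean exposure with $K=\infty$ and arbitrary $p_0,\tau,\beta$.
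>
> 1. For all $w_0\in\mathcal W$ outside a set of Hausdorff dimension at most $d-1$, we have $L_T=O(\log T)$ and the trajectory locks in.
> 2. For Lebesgue-almost every $w_0$,
> $$\limsup_{T\to\infty}\frac{Y_T}{\log T}\le\frac{d-1}{\tau}.$$
> Equality holds almost everywhere when $p_0$ is uniform on $\mathbb S$.

The proof is in Appx. B.4. To leading order, no initial model sustains more cumulative diversity than the uniform one. The uniform model has $V_t\sim(d-1)/(\tau t)$, so the rate $h_t$ is optimal up to its logarithmic factor.

The exceptional set could conceivably contain only trajectories that stall at unstable equilibria. The next theorem shows that it can contain trajectories that never converge.

> **Theorem 3.5 (Collapse without convergence).** Consider mean exposure with $d\ge3$ and arbitrary $K,\tau,\beta$. There is a model $p_0$ such that, for every $w_0\in\mathcal W\cap e_d^\perp$, we have $V_t\to0$ while the limit points of $(w_t)$ fill the entire equator $\mathbb S\cap e_d^\perp$.

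The proof is in Appx. B.5. At each late round the model is nearly a point mass, yet every taste on the equator is approached infinitely often. In particular, the dimension $d-1$ in Theorem 3.4 cannot be lowered when $d\ge3$.

### 3.3 Retraining under sampled exposure

Sampling should break the balance behind Theorem 3.5. However, the noise vanishes as the model collapses and need not have a density. For finite $K$, the reduction (5) is also unavailable. Lock-in nevertheless holds without exception.

> **Theorem 3.6 (Almost sure lock-in).** Consider sampled exposure. For every $K\in\{2,\dots,\infty\}$, every $\tau,\beta$ and every initial state $(p_0,w_0)$, almost surely $Y_T=O(\log T)$ and the trajectory locks in.

The proof is in Appx. B.6. It replaces volume by information. A sample is easier to predict from the sum of the samples up to and including it than from the past alone, by about $V_t$ nats. Predicting all samples in reverse order requires only the final sum, which costs $O(\log T)$ nats to describe. The total gain cannot be much larger than this cost.

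## 4 Selecting Equilibria via the Initial Model

We return to mean exposure with $K=\infty$ and ask who wins. By Theorem 3.4, the sets $G_M$ increase to a subset of $\mathcal W$ of full volume.

> **Theorem 4.1 (Squared-mass bound).** For every $p_0$, every $M>0$, every $v\in\mathbb S$ and $0<r\le1/2$,
> $$\operatorname{vol}\{w_0\in G_M:\|w_\infty-v\|\le r\}\le C_M\log^d(1/r)\,\frac{p_0(B(v,2r))^2}{r^{d-1}}.$$

The proof is in Appx. B.7. Up to the logarithm and the constant, a cap holding $\varepsilon$ times its uniform share of the initial mass wins for at most $\varepsilon^2$ times its uniform share of initial preferences in $G_M$. The reason is that the density $f_T$ is at most of order $e^{\tau Y_T/2}$, while volumes of trajectories expand by $e^{\tau Y_T}$.

Call $\{w_0\in\mathcal W:w_t\to v\}$ the *basin* of $v$.

> **Corollary 4.2 (Half-dimension threshold).**
>
> 1. If the basin of $v$ has positive volume, then $p_0(B(v,r))=\Omega\big(r^{(d-1)/2}\log^{-d/2}(1/r)\big)$ as $r\to0$.
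> 2. Suppose $\sup_xp_0(B(x,r))=O(r^s)$. Then any given set of Hausdorff dimension below $2s-(d-1)$ contains the winner only for a null set of $w_0$.
> 3. Let $p_0$ have density proportional to $\|x-v\|^{s-(d-1)}$ on $\mathbb S$, with $s>0$, so that $p_0(B(v,r))\asymp r^s$. The basin of $v$ is null if $s>(d-1)/2$. It contains a neighborhood of $v$ in $\mathcal W$ if $s<(d-1)/2$.

The proof is in Appx. B.8. If $p_0$ has a bounded density, however sharply peaked, then almost every trajectory has a winner but every basin is null. On the other hand, an instance can attract an open set of preferences without being an atom.

## 5 Discussion

Theorems 3.5 and 3.6 cover every $K$, whereas Theorems 3.4 and 4.1 require $K=\infty$. We do not prove generic lock-in for mean exposure with finite $K$. Proposition 3.2 reduces that case to a logarithmic bound on $L_T$. The critical case $s=(d-1)/2$ of Corollary 4.2 is also left open. As in the theory of [1], retraining is assumed to be exact.

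## 6 Conclusion

Co-evolving preferences separate collapse from convergence, since a model can lose all its diversity and still drift forever. With unlimited choice, such drift requires an exceptional initial preference. With sampled exposure, it has probability zero. Both facts follow from a logarithmic limit on cumulative diversity, and the volume calculation behind that limit also bounds which instances can win.

## A Related Work

**Curated retraining.** The analyses in [2–4] keep the rewards fixed. Dean and Morgenstern [5] let preferences move, but their catalog is not retrained.

The closest result is the local theorem for compact instance spaces in [1, Appx. D]. Its multiscale assumption concerns a unit-norm feature map $\varphi$ and balls $U_k$ shrinking to $x^\star$. It implies that, for $x\in U_k$, the preference $w=\varphi(x)$ rewards $x^\star$ strictly more than any point outside $U_{k+1}$. Since $x$ itself has the maximal reward $1$, this forces $x\in U_{k+1}$. Thus $U_0=U_1=\dots=\{x^\star\}$, and $x^\star$ is isolated.

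**Self-attracting processes.** Gauthier [6] proves almost sure convergence of a self-attracting diffusion on the sphere, at rate $t^{-1/2}\log^{\gamma/2}t$ for $\gamma>1$. That process is a continuous-time analogue of sampled exposure with uniform $p_0$, $K=\infty$ and $\beta=1$. Its analysis uses rotational symmetry. Our Lemma B.1 parallels the final averaging step there.

**Diffusion samplers.** For $K=\infty$, $p_t$ is the Gaussian denoising posterior of $p_0$ at $\bar w_t$, with noise variance $1/(\tau t)$. For $\beta=1$, (5) is a discrete form of stochastic localization [9] with the noise removed. Equivalently, it is a probability-flow sampler with the score doubled, as used in [8] to find high-density images. Wan et al. [7] prove terminal convergence of the exact flow under regularity assumptions on the data. The exact flow has known marginals, and doubling the score loses this property.

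**Techniques.** Saddle-avoidance theorems [10, 11] exclude convergence to unstable points, but they do not exclude drift along a continuum of equilibria. Theorem 3.5 is in the spirit of the spiralling gradient flow in [12]. Lemma 3.3 adapts the classical Riccati argument for Jacobi fields. The comparison of forward and backward path likelihoods in Appx. B.6 is familiar from fluctuation theorems [13].

## B Proofs

### B.1 Proof of Lemma 3.1

**Part 1: the three estimates.** Put $z=1-r$ and $z_i=1-\langle w,x_i\rangle\in[0,2]$, so that $\mathbb Ez_i=\ell$. For $K=\infty$ we have $g=-\tau z-\log\mathbb Ee^{-\tau z_1}$. Items 1 and 3 are then immediate, and item 2 follows from Jensen's inequality.

For finite $K$, let $\pi=(1+\sum_ie^{\tau(z-z_i)})^{-1}$. Then

$$
e^g=K\,\mathbb E\pi,\qquad g'=\tau\frac{\mathbb E[\pi(1-\pi)]}{\mathbb E\pi},\qquad g'-\kappa=\tau\frac{\mathbb E[\pi(1/K-\pi)]}{\mathbb E\pi}.
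$$

Item 1 follows from $e^{-2\tau}\le K\pi\le e^{2\tau}$ and $1-\pi\ge(1+e^{2\tau})^{-1}$. Item 3 follows from $|\pi-1/K|\le C(z+\sum_iz_i)$. For item 2, the AM–GM and Jensen inequalities give

$$
e^g\le e^{-\kappa z}\big(\mathbb Ee^{\tau z_1/K}\big)^{K-1}\le e^{-\kappa z}\,\mathbb Ee^{\tau z_1}\le e^{-\kappa z}(1+e^{2\tau}\ell).
$$

**Part 2: consequences.** Reweighting by an increasing function of the reward cannot lower its mean, so $\langle w_{t-1},m_t\rangle\ge\langle w_{t-1},m_{t-1}\rangle$. Hence $\ell_t\le(1-\beta)\ell_{t-1}+\beta(1-\langle y_t,m_t\rangle)$, and summing gives (3). By item 2,

$$
\log f_T(x)\le e^{2\tau}L_T-\kappa T(1-\langle\bar w_T,x\rangle).
$$

Since $1-\langle\bar w_T,x\rangle\ge\|x-\bar w_T\|^2/2$, integrating against $p_0$ gives (4). ∎

### B.2 Proof of Proposition 3.2

**Lemma B.1 (Averaging).** Let $\rho_t$ be a positive multiple of $h_t$ or of $t^{-2/5}$. Suppose $\|y_t-\bar w_t\|\le\rho_t$ for $1\le t<T$. Then $\|w_s-\bar w_t\|\le C\rho_{s+1}$ for $0\le s<t\le T$, with $C$ depending only on $\beta$.

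*Proof.* Let $e_s=\|w_s-\bar w_{s+1}\|$, so $e_0=0$. For $1\le s<T$,

$$
e_s=\tfrac{s}{s+1}\|w_s-\bar w_s\|\le(1-\beta)e_{s-1}+\beta\rho_s.
$$

Since $t\rho_t$ increases, $\rho_j\le(s-j+2)\rho_{s+1}$ for $1\le j\le s$. Unrolling gives $e_s\le C\rho_{s+1}$. The claim follows because $\|\bar w_{j+1}-\bar w_j\|=e_j/j$ and $\sum_{j>s}\rho_j/j\le C\rho_{s+1}$. ∎

We now prove the proposition. The bound on $Y_T$ follows from $V_t\le2(1-\|m_t\|)\le2\ell_t$.

If $L_t\le M\log(3t)$ for all $t$, then (4) gives an integer $M'\le C_M$ with $p_t(\|x-\bar w_t\|>M'h_t)\le t^{-2}$. Thus $\int\|x-\bar w_t\|^2dp_t\le C_Mh_t^2$. Under mean exposure this gives $\|y_t-\bar w_t\|\le C_Mh_t$. Under sampled exposure, the conditional Borel–Cantelli lemma, applied for each integer $M'$, gives $\|y_t-\bar w_t\|=O(h_t)$ almost surely.

By Lemma B.1, $\bar w_t$ has a limit $w_\infty$ and $\|w_t-w_\infty\|=O(h_t)$. Averaging gives $\|\bar w_t-w_\infty\|=O(h_t)$, which yields the bound on $p_t$. Finally, $w_\infty\in\operatorname{supp}p_0$ because $p_t\ll p_0$. ∎

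### B.3 Proof of Lemma 3.3

**Part 1: distances.** For two solutions of (5), put $a_t=\theta_t-\theta'_t$ and $b_t=w_t-w'_t$. Convexity of $A$ gives

$$
\langle a_{t+1},b_{t+1}\rangle\ge(1-\beta)\langle a_{t+1},b_t\rangle=(1-\beta)\big(\langle a_t,b_t\rangle+\tau\|b_t\|^2\big).
$$

Since $a_0=0$, induction gives $\langle a_t,b_t\rangle\ge0$, and hence $\|a_{t+1}\|\ge\|a_t\|$. Also $\|a_1\|=\tau\|b_0\|$. Thus $\Theta_T$ is injective, has invertible derivative and has closed image. The image is also open, so it is $\mathbb R^d$.

**Part 2: volumes.** The matrix $\Sigma_t=\nabla^2A(\theta_t)$ is the covariance of $p_t$ and has trace $V_t$. Let $R_t=Dw_t(D\theta_t)^{-1}$ for $t\ge1$, with derivatives taken in $w_0$. Then $D\theta_{t+1}=(I+\tau R_t)D\theta_t$ and

$$
R_1=\tfrac{1-\beta}{\tau}I+\beta\Sigma_1,\qquad R_{t+1}=(1-\beta)R_t(I+\tau R_t)^{-1}+\beta\Sigma_{t+1}.
$$

By induction, $R_t$ is symmetric with $0\preceq R_t\preceq(1+1/\tau)I$. Its trace $u_t$ satisfies $u_t\ge\beta V_t$ and

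$$
0\le(1-\beta)u_t+\beta V_{t+1}-u_{t+1}\le\tau u_t^2.\tag{7}
$$

All sums below run over $1\le t<T$. We have

$$
\log J_T=d\log\tau+\sum\log\det(I+\tau R_t)\ge d\log\tau+\sum\log(1+\tau u_t).
$$

As $u_t$ is bounded, this proves the first bound in (6).

The left inequality in (7) gives $u_{t+1}^2\le(1-\beta)u_t^2+\beta V_{t+1}^2$, so $\sum u_t^2\le C+\sum V_t^2$. Summing the right inequality gives $\sum u_t\ge Y_T-C-C\sum u_t^2$. The second bound now follows from $\log(1+x)\ge x-x^2/2$. ∎

### B.4 Proof of Theorem 3.4

**Part 1: the exceptional set.** By (3), $L_T\le Y_T+2/\beta$. In view of Proposition 3.2, it suffices to bound the dimension of the set where $Y_T/\log T$ is unbounded. For every $\Lambda>0$, this set lies in $\limsup_TF_T$, where $F_T=\{w_0\in\mathcal W:Y_T\ge\Lambda\log T\}$.

Cover $B(0,\tau T)$ by $CT^d$ unit balls, and let $Q$ be the preimage of one of them under $\Theta_T$. By Lemma 3.3, two trajectories started in $Q$ satisfy $\|\theta_t-\theta_t'\|\le2$ for all $t\le T$. Their densities $f_t$ therefore differ by a factor of at most $e^4$. So do their variances, because $V_t=\min_a\int\|x-a\|^2dp_t$.

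Suppose $Q$ meets $F_T$. Then $Y_T\ge e^{-4}\Lambda\log T$ throughout $Q$. By (6) and a change of variables,

$$
\operatorname{vol}Q\le C\varepsilon,\qquad\varepsilon:=T^{-c_1\Lambda},
$$

with $c_1>0$ independent of $\Lambda$. The boundary of $Q$ is a $1/\tau$-Lipschitz image of a unit sphere, so its $\varepsilon$-neighborhood has volume at most $C\varepsilon$. The same bound then holds for the $\varepsilon$-neighborhood of $Q$. Taking a maximal $\varepsilon$-separated subset, we cover $Q$ by $C\varepsilon^{1-d}$ balls of radius $\varepsilon$.

For $s\in(0,1]$, the $(d-1+s)$-dimensional Hausdorff content of $F_T$ is thus at most $CT^{d-c_1\Lambda s}$. This is summable for large $\Lambda$. Hence the exceptional set has dimension at most $d-1+s$, for every such $s$.

**Part 2: the sharp constant.** On $G_M$, Proposition 3.2 gives $V_t\le C_Mh_t^2$, so $\sum_t V_t^2\le C_M$. By (6),

$$
J_T\ge c_Me^{\tau Y_T}\quad\text{on }G_M.\tag{8}
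$$

Convexity gives $A(\theta_{t+1})-A(\theta_t)\ge\tau\langle w_t,m_t\rangle$, and therefore

$$
\tau T-\tau L_T\le A(\theta_T)\le\|\theta_T\|\le\tau T.\tag{9}
$$

Thus $\Theta_T(G_M)$ lies in a spherical shell of thickness $\tau M\log(3T)$. Changing variables,

$$
\int_{G_M}e^{\tau Y_T}\,dw_0\le C_MT^{d-1}\log(3T).
$$

Apply Markov's inequality and Borel–Cantelli along $T=2^k$, and use that $Y_T$ is nondecreasing. This proves the bound almost everywhere on each $G_M$, hence almost everywhere on $\mathcal W$.

For uniform $p_0$, Laplace's method gives $1-\|\nabla A(\theta)\|^2\sim(d-1)/\|\theta\|$ as $\|\theta\|\to\infty$. On $G_M$ we have $\|\theta_t\|\sim\tau t$ by (9). So $V_t\sim(d-1)/(\tau t)$, and equality holds. ∎

### B.5 Proof of Theorem 3.5

**Step 1: the instances.** The equator is a sphere of positive dimension, and the harmonic series diverges. We can therefore choose points $u_k$ on the equator that accumulate at all of its points and satisfy $\|u_{k+1}-u_k\|\le1/(k+1)$. Put $\alpha_k=k/(k+1)$ and $b_k=\alpha_ku_k$. Since

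$$
\langle u_k,u_{k+1}\rangle\ge1-\frac1{2(k+1)^2}>1-\frac1{(k+1)^2}=\frac{\alpha_k}{\alpha_{k+1}},
$$

we have $\langle b_k,b_{k+1}-b_k\rangle>0$. Hence

$$
\langle m,b_{k+1}-b_k\rangle>0\quad\text{for all }m\text{ on the segment }[b_k,b_{k+1}].\tag{10}
$$

Let $\pi_k$ be uniform on the two points $b_k\pm\sqrt{1-\alpha_k^2}\,e_d$. The dynamics preserve the states in which $p$ is a mixture of the $\pi_k$ and $w\in\mathcal W_0:=\mathcal W\cap e_d^\perp$. In such a state, component $k$ has reward $\langle w,b_k\rangle$.

**Step 2: a Lyapunov function.** For $p$ with mean $m$, let

$$
D(p,w)=1-2\langle w,m\rangle+\|w\|^2=(1-\|m\|^2)+\|w-m\|^2.
$$

Update (1) strictly decreases $D$ unless the reward is constant on the support of $p$, in which case $p$ is unchanged. Update (2) strictly decreases $D$ unless $w=m$.

Finite mixtures of given components form a compact state space, and $D$ is constant on the forward-invariant limit set of a trajectory. Every limit point therefore has $w=m$, and $\langle m,b_j\rangle=\|m\|^2$ for each component $j$ that it charges. In particular $D=1-\|m\|^2$ there, and $\|m\|\le\alpha_j$ for each such $j$.

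**Step 3: induction.** We construct mixtures $\nu_k$ of $\pi_1,\dots,\pi_k$ such that the trajectory from $(\nu_k,w_0)$ converges to $(\pi_k,b_k)$ for every $w_0\in\mathcal W_0$. Start with $\nu_1=\pi_1$.

Given $\nu_k$, Dini's theorem shows that $D(p_t,w_t)\downarrow1-\alpha_k^2$ uniformly in $w_0$. Since $(\pi_k,b_k)$ is the unique minimizer of $D$ on this state space, the states also converge uniformly. Choose $T_k\ge k$ such that

$$
D(p_{T_k},w_{T_k})<1-\alpha_{k-1}^2,\qquad\|w_{T_k}-b_k\|<1/k\qquad\text{for all }w_0\in\mathcal W_0.\tag{11}
$$

By continuity and compactness, there is $\epsilon_k>0$ such that (11) holds for all initial models within total variation distance $2\epsilon_k$ of $\nu_k$. Take $\epsilon_k\le\epsilon_{k-1}/2$, with $\epsilon_0=1$, and set $\nu_{k+1}=(1-\epsilon_k)\nu_k+\epsilon_k\pi_{k+1}$.

Consider a trajectory from $\nu_{k+1}$. By (11) and Step 2, its limit points have $\|m\|>\alpha_{k-1}$, so they charge only components $k$ and $k+1$. By (10), they cannot charge both. The two remaining candidates have different values of $D$, so the trajectory converges to one of them.

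The limit cannot be $(\pi_k,b_k)$. Near that state, (10) makes the positive ratio of the weights of components $k+1$ and $k$ increase, so this ratio cannot tend to zero. This completes the induction.

**Step 4: the limit.** The total variation limit $p_0=\lim_k\nu_k$ is within $2\epsilon_k$ of $\nu_k$ for each $k$, so (11) holds for all $k$. Hence $D(p_t,w_t)\to0$, which gives $V_t\to0$ and $\|w_t\|\to1$. Moreover, $w_{T_k}$ accumulates at every point of the equator. ∎

### B.6 Proof of Theorem 3.6

By Proposition 3.2, it suffices to show that $\mathcal G=\{L_T=O(\log T)\}$ has probability one. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$ and $S_t=X_1+\dots+X_t$. Both $p_t$ and $\bar w_t$ are $\mathcal F_{t-1}$-measurable. Summing (2) gives

$$
S_t=t\bar w_t+\frac{w_t-w_0}\beta,\qquad S_{t-1}=t\bar w_t-w_{t-1}+\frac{w_{t-1}-w_0}\beta.\tag{12}
$$

For $\delta\in(0,1/2]$, to be fixed in Step 1, put $\rho_t=\delta t^{-2/5}$ and $U_t=\mathbb S\cap B(\bar w_t,\rho_t)$. Let $E_0$ be the sure event, and define

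$$
E_t^-=E_{t-1}\cap\{p_t(U_t^c)\le\delta^2t^{-2}\}\in\mathcal F_{t-1},\qquad E_t=E_t^-\cap\{X_t\in U_t\}.
$$

In Steps 1–4 we assume $\ell_0\le\delta^2$.

**Step 1: the model is locally an exponential tilt.** Constants in this step do not depend on $\delta$. Lemma B.1 and (12) give $\|S_t/t-\bar w_t\|\le C_1\rho_t$ on $E_t$. Define

$$
\hat U_t=\mathbb S\cap B\big(\bar w_t,(2C_1+3)\rho_t\big).
$$

Work on $E_t^-$, and take $x,x'\in\hat U_t$ and $s<t$. Lemma B.1 gives $\|w_s-x\|\le C\rho_{s+1}$. By (2), also $\|X_s-x\|\le C\rho_s$ when $s\ge1$. The quantities $z_s(x)=1-\langle w_s,x\rangle$ satisfy

$$
z_0(x)\le\ell_0+\tfrac12\|x-w_0\|^2\le C\delta^2,\qquad z_s(x)=(1-\beta)z_{s-1}(x)+\tfrac\beta2\|X_s-x\|^2.
$$

Unrolling as in Lemma B.1 gives $z_s(x)\le C\rho_{s+1}^2$. Since $E_t^-\subset E_{s+1}^-$, this bound also holds on $U_{s+1}$. Hence $\ell_s\le e^{2\tau}\int z_s\,dp_{s+1}\le C\rho_{s+1}^2$. Because $x$ and $x'$ are unit vectors,

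$$
|\langle w_s,x-x'\rangle|=\big|\big\langle w_s-\tfrac{x+x'}2,\,x-x'\big\rangle\big|\le C\rho_{s+1}\|x-x'\|.\tag{13}
$$

By item 3 of Lemma 3.1, $\log H^K_{p_s,w_s}-\kappa\langle w_s,\cdot\rangle$ is therefore $C\rho_{s+1}^3$-Lipschitz on $\hat U_t$. These constants sum to at most $C\delta^3$. Using (12) and (13), we conclude that

$$
\psi_t:=\kappa\langle S_{t-1},\cdot\rangle-\log f_t
$$

is $C\delta$-Lipschitz on $\hat U_t$. Fix $\delta$ so that this constant is at most $\sqrt{\kappa/2}$.

**Step 2: forward estimate.** On $E_t$, define

$$
\Lambda_t=f_t(X_t)\int_{\hat U_t}e^{\kappa\langle S_t,x-X_t\rangle}\,dp_0(x)=\int_{\hat U_t}e^{\psi_t(x)-\psi_t(X_t)-\kappa\|x-X_t\|^2/2}\,dp_t(x).
$$

We symmetrize and use $\cosh u\le e^{u^2/2}$. On $E_t^-$ this gives

$$
\begin{aligned}
\mathbb E[\mathbf 1_{E_t}\Lambda_t\mid\mathcal F_{t-1}]
&\le\iint_{\hat U_t\times\hat U_t}\cosh\big(\psi_t(x)-\psi_t(x')\big)\,e^{-\kappa\|x-x'\|^2/2}\,dp_t\,dp_t\\
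&\le\iint e^{-\kappa\|x-x'\|^2/4}\,dp_t\,dp_t\ \le\ 1-cV_t.
\end{aligned}
$$

The last step uses $\|x-x'\|\le2$ and $\iint\|x-x'\|^2dp_t\,dp_t=2V_t$. Iterating,

$$
\mathbb E\Big[\mathbf 1_{E_T}\,e^{cY_{T+1}}\prod_{t=1}^T\Lambda_t\Big]\le1.\tag{14}
$$

**Step 3: backward estimate.** For $a\in\mathbb R^d$, let $q_{t,a}$ be the probability density with respect to $p_0$ that is proportional to $e^{\kappa\langle a,x\rangle}$ on the cap $\mathbb S\cap B(a/t,(C_1+2)\rho_t)$ and zero elsewhere. Set $q_{t,a}=0$ if the cap is $p_0$-null. Define

$$
Q_a(x_1,\dots,x_T)=\prod_{t=1}^Tq_{t,\;a-x_{t+1}-\dots-x_T}(x_t).
$$

Integrating in the order $x_1,x_2,\dots,x_T$ shows that $\int Q_a\,dp_0^{\otimes T}\le1$. The true joint density of the samples is $\prod_tf_t(X_t)$. So for each fixed $a$,

$$
\mathbb E\Big[Q_a(X_1,\dots,X_T)\Big/\prod_tf_t(X_t)\Big]\le1.
$$

Take a $(\delta/T)$-net of $B(0,T)$ with at most $CT^{2d}$ points. On $E_T$, choose a net point $a$ within $\delta/T$ of $S_T$. Then $a_t=a-X_{t+1}-\dots-X_T$ is within $\delta/T$ of $S_t$. The cap defining $q_{t,a_t}$ therefore contains $U_t$ and is contained in $\hat U_t$. It follows that

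$$
q_{t,a_t}(X_t)/f_t(X_t)\ge e^{-2\kappa\delta/T}\Lambda_t^{-1}.
$$

Multiplying over $t$ and summing over the net gives $\mathbb E[\mathbf 1_{E_T}\prod_t\Lambda_t^{-1}]\le CT^{2d}$. By (14) and Cauchy–Schwarz,

$$
\mathbb E\big[\mathbf 1_{E_T}e^{cY_{T+1}/2}\big]\le CT^d.
$$

Next, $\xi_t=1-\langle X_t,m_t\rangle\in[0,2]$ has conditional mean $V_t$, and $e^{\xi_t/2}\le1+\xi_t$. With (3), this gives $\mathbb Ee^{L_{T+1}/2-Y_{T+1}}\le e^{1/\beta}$. Splitting according to whether $Y_{T+1}>\lambda/4$, we obtain for all $\lambda>0$

$$
\Pr\big(E_T\cap\{L_{T+1}>\lambda\}\big)\le CT^de^{-c\lambda}.\tag{15}
$$

**Step 4: lock-in from small misalignment.** For large $T$, if $L_{T+1}\le T^{1/6}$, then (4) gives

$$
p_{T+1}(U_{T+1}^c)\le\exp\big(e^{2\tau}T^{1/6}-\kappa\delta^2T^{1/5}/2\big)\le\delta^2(T+1)^{-2}.
$$

By (15), $\Pr(E_T\setminus E_{T+1})\le CT^de^{-cT^{1/6}}+T^{-2}$ for large $T$. Choose $N$, independent of the initial state, so that these probabilities sum over $T\ge N$ to at most $1/4$.

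For the first $N$ rounds, let $B=B(w_0,\rho_N/2)$. Since $\int\|x-w_0\|^2dp_0\le2\ell_0$, we have $p_t(B^c)\le8e^{2\tau N}\ell_0/\rho_N^2$ for $t\le N$. Fix $\epsilon_0\in(0,\delta^2]$ so that this is at most $\delta^2N^{-2}$ whenever $\ell_0\le\epsilon_0$.

For such an initial state, $X_1,\dots,X_N\in B$ with probability at least $3/4$. On that event $\bar w_t\in B$ and $\mathbb S\cap B\subset U_t$ for $t\le N$, so $E_N$ holds. Thus $\Pr(\bigcap_TE_T)\ge1/2$. Apply (15) with $\lambda$ a large multiple of $\log T$. By Borel–Cantelli, $\mathcal G$ holds almost surely on $\bigcap_TE_T$. Therefore

$$
\ell_0\le\epsilon_0\quad\Longrightarrow\quad\Pr(\mathcal G)\ge1/2.
$$

**Step 5: arbitrary initial states.** Put $\epsilon=\epsilon_0/9$. A finite cover of the sphere gives $u\in\mathbb S$ with $p_0(B(u,\epsilon))\ge c_2$, where $c_2>0$ does not depend on $p_0$. With probability at least $(e^{-2\tau n}c_2)^n$, all of $X_1,\dots,X_n$ lie in this ball.

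On that event, $\|w_t-u\|\le2\epsilon$ for $t_0\le t\le n$, where $t_0$ is chosen with $2(1-\beta)^{t_0}\le\epsilon$. In these rounds, instances in the ball have reward at least $1-3\epsilon$. Instances in $F=\{x:\langle u,x\rangle\le1-6\epsilon\}$ have reward at most $1-4\epsilon$. Item 1 of Lemma 3.1 gives

$$
p_n(F)\le\frac{p_n(F)}{p_n(B(u,\epsilon))}\le c_2^{-1}e^{4\tau t_0-c\epsilon(n-t_0)}\le\epsilon/2
$$

for a suitable constant $n$. Hence $\ell_n\le8\epsilon+2p_n(F)\le\epsilon_0$.

The event $\mathcal G$ is invariant under time shifts, and all constants are uniform over initial states. The Markov property therefore gives $\Pr(\mathcal G\mid\mathcal F_t)\ge c>0$ for every $t$. By Lévy's zero–one law, $\Pr(\mathcal G)=1$. ∎

### B.7 Proof of Theorem 4.1

Let $F=\{w_0\in G_M:\|w_\infty-v\|\le r\}$, and take $T=\lceil C_Mr^{-2}\log(1/r)\rceil$ with $C_M$ large. By Proposition 3.2 and Markov's inequality, on $F$ we have

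$$
\|\bar w_T-v\|\le2r,\qquad p_T(B(v,2r))\ge1/2.
$$

**Part 1: the Jacobian.** From (2) and $\|m_t\|\le1-V_t/2$,

$$
\|\theta_T\|\le\tau\sum_{t<T}\|w_t\|\le\frac\tau\beta+\tau\sum_{t=1}^{T-1}\|m_t\|\le\tau T-\frac{\tau Y_T}2+C.
$$

By (9) and (3), $A(\theta_T)\ge\tau T-\tau Y_T-C$. Thus $f_T\le e^{\|\theta_T\|-A(\theta_T)}\le Ce^{\tau Y_T/2}$. It follows that $1/2\le Ce^{\tau Y_T/2}p_0(B(v,2r))$ on $F$. Squaring and applying (8),

$$
J_T\cdot p_0(B(v,2r))^2\ge c_M\quad\text{on }F.
$$

**Part 2: the image.** For nonzero $\theta\in\Theta_T(F)$, the direction $\theta/\|\theta\|$ lies within $4r$ of $v$. By (9), $\|\theta\|$ lies in an interval of length $\tau M\log(3T)$ ending at $\tau T$. In polar coordinates,

$$
\int_FJ_T\,dw_0=\operatorname{vol}\Theta_T(F)\le C_M(rT)^{d-1}\log(3T)\le C_Mr^{1-d}\log^d(1/r).
$$

Combining the two parts proves the theorem. ∎

### B.8 Proof of Corollary 4.2

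**Parts 1 and 2.** A basin of positive volume meets some $G_M$ in positive volume, and Theorem 4.1 then gives item 1.

For item 2, choose $\gamma$ strictly between the dimension of the given set and $2s-(d-1)$. Cover the set by small balls centered on $\mathbb S$, with radii $r_i$ such that $\sum_ir_i^\gamma$ is arbitrarily small. By Theorem 4.1, the initial preferences in $G_M$ whose winner lies in the set have volume $O(\sum_ir_i^\gamma)$. They therefore form a null set, for every $M$.

**Part 3.** Put $n=d-1$. The case $s>n/2$ follows from item 1. For $s<n/2$, fix $s/n<\lambda<\lambda'<1/2$ and $b\in(2\lambda',1)$. A superscript $\perp$ denotes the component orthogonal to $v$.

Write $\theta=av+\sqrt a\,\zeta$ with $\zeta\perp v$ and $\|\zeta\|\le1$. The tilted model has density proportional to

$$
\|x-v\|^{s-n}\exp\big(-a\|x-v\|^2/2+\sqrt a\,\langle\zeta,x-v\rangle\big).
$$

Rescale by $\xi=\sqrt a\,(x-v)$ and let $a\to\infty$. By dominated convergence, $\nabla A(\theta)\to v$, and $\sqrt a\,\nabla A(\theta)^\perp$ converges to the mean of the density on $v^\perp$ proportional to

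$$
\|\xi\|^{s-n}e^{-\|\xi\|^2/2+\langle\zeta,\xi\rangle}.
$$

Both limits are uniform in $\zeta$. At $\zeta=0$ this density is isotropic with $\mathbb E\|\xi\|^2=s$, so its mean is $(s/n)\zeta+O(\|\zeta\|^2)$. We can therefore fix $\delta\in(0,1]$ and $a_*$ such that

$$
a>a_*,\ \ \|\theta^\perp\|\le\delta\sqrt a\quad\Longrightarrow\quad\|\nabla A(\theta)^\perp\|\le\frac{\lambda\delta}{\sqrt a},\quad\langle\nabla A(\theta),v\rangle>b.
$$

With $a=\langle\theta,v\rangle$, define a relatively open subset of $\mathbb R^d\times\mathcal W$ by

$$
\mathcal R=\Big\{(\theta,w):\ a>a_*,\ \ \|\theta^\perp\|<\delta\sqrt a,\ \ \langle w,v\rangle>b,\ \ \|w^\perp\|<\frac{\lambda'\delta}{\sqrt a}\Big\}.
$$

One step of (5) from $\mathcal R$ gives $(\theta',w')$ with $a+\tau b<a'\le a+\tau$. After enlarging $a_*$, the inequalities $2\lambda'<b$ and $\lambda<\lambda'$ give

$$
\|\theta'^\perp\|<\delta\Big(\sqrt a+\frac{\tau\lambda'}{\sqrt a}\Big)\le\delta\sqrt{a'},\qquad\|w'^\perp\|\le\frac{(1-\beta)\lambda'\delta}{\sqrt a}+\frac{\beta\lambda\delta}{\sqrt{a'}}<\frac{\lambda'\delta}{\sqrt{a'}}.
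$$

Also $\langle w',v\rangle>b$. So $\mathcal R$ is forward invariant. Within it $a_t\to\infty$, which gives $m_t\to v$ and $w_t\to v$.

Finally, start from $w_0=v$. By symmetry the trajectory stays on the axis through $v$. The density of $p_0$ decreases with distance from $v$, so $\langle m_0,v\rangle>0$. By convexity of $A$, $\langle m_t,v\rangle\ge\langle m_0,v\rangle$ as long as $a_t\ge0$. Hence $a_t\to\infty$ and $w_t\to v$, so this trajectory enters $\mathcal R$ in finite time. By continuity, so does the trajectory of every nearby $w_0\in\mathcal W$. ∎
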